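# Acceleration Is Lost! Near-Tight Lower Bounds for Preset Momentum When Coordinate Steps Come from Exact Line Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A method that can only compare function values can still minimize along a coordinate axis. Lobanov, Gasnikov and Krasnov proposed to obtain acceleration by substituting such line searches for the partial derivatives in accelerated coordinate descent. We show that their accelerated guarantee is false and that no choice of coefficients repairs it.

Consider any method that samples coordinates independently and uniformly, and combines exact line search steps with preset scalar coefficients. For large coordinate condition number $\kappa$ and dimension $d\ge 2\lceil\ln\kappa\rceil$, it needs $\Omega(d\kappa\log(1/\varepsilon)/\log^{10}\kappa)$ iterations to reach expected relative error $\varepsilon\le 1/4$. Earlier lower bounds were of order $d\sqrt\kappa$, and ours matches plain random coordinate descent up to the logarithmic factor. Moreover, for $d\ge10$ and large $\kappa$, every such method that is accelerated on quadratics has exponentially growing worst-case expected error. In sufficiently high dimension, the lower bound extends to limited adaptive tuning, and to deterministic coordinate orders with bounded coefficients. The proofs rest on an explicit smooth, strongly convex function whose coordinate line searches are the Gauss–Seidel steps of a *non-symmetric* matrix.

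## 1 Introduction

Preference feedback tells an optimizer which of two candidates is better, but not by how much. We study the problem

$$\min_{x\in\mathbb R^d} f(x)\tag{1}$$

for a smooth, strongly convex $f$ that is accessed through the noiseless *Order Oracle* $\phi(x,y)=\operatorname{sign}[f(x)-f(y)]$. With this oracle, golden ratio search computes the coordinate step

$$\eta_i(x)=\operatorname*{argmin}_{\eta\in\mathbb R} f(x+\eta\,\mathbf e_i)\tag{2}$$

to any accuracy at logarithmic cost.

Lobanov, Gasnikov and Krasnov [1] turn this into a design principle: take a first-order coordinate method and replace its step $-\nabla_i f(x)/L_i$ by (2). Random coordinate descent then becomes OrderRCD, and the accelerated method ACDM [7] becomes OrderACDM. Their main result [1, Theorem 4.1] asserts that OrderACDM keeps the accelerated rate when (2) is computed exactly. We also treat (2) as exact.

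We determine, up to logarithms, how far this principle can go. The step (2) decreases $f$ at least as much as the gradient step. However, it divides $\nabla_i f(x)$ by an unknown curvature that varies with $x$. We show that these curvatures can combine so that the steps spiral around the minimizer, and momentum amplifies the spiral.

**Table 1.** Iteration complexity for relative accuracy $\varepsilon$ when all coordinate constants are equal. The last row is for momentum methods (Definition 1.3), with $\kappa$ large, $d\ge2\lceil\ln\kappa\rceil$ and $\varepsilon\le1/4$.

| Reference | Coordinate step | Type of bound | Iterations |
|---|---|---|---|
| ACDM [7] | partial derivative | upper | $\mathcal O(d\sqrt\kappa\log\frac1\varepsilon)$ |
| Lee and Sidford [6] | partial derivative | lower, span methods | order $d\sqrt\kappa$ |
| OrderRCD [1] | line search | upper | $\mathcal O(d\kappa\log\frac1\varepsilon)$ |
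| OrderACDM [1] | line search | upper, refuted here | $\mathcal O(d\sqrt\kappa\log\frac1\varepsilon)$ |
| **This paper** | line search | **lower** | $\Omega\big(\frac{d\kappa}{\log^{10}\kappa}\log\frac1\varepsilon\big)$ |

### 1.1 Our contributions

- We realize the Gauss–Seidel steps of $I-P$ as the coordinate line searches of a smooth, strongly convex function. Here $P$ is any nonnegative matrix with zero diagonal and with row and column sums below one (Theorem 3.2).
- We prove that OrderRCD is optimal among momentum methods, up to logarithmic factors. This requires large condition numbers, and each smoothness constant must be shared by logarithmically many coordinates (Theorem 4.1). Corollary 4.2 gives a convex counterpart.
- We prove that, for equal smoothness constants, $d\ge10$ and large $\kappa$, a momentum method that is accelerated on quadratics has exponentially growing worst-case error (Theorem 4.3). This applies to the variant of OrderACDM that [1] recommends for practice.
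- In sufficiently high dimension, we extend the lower bound to coefficients tuned by $o(d)$ bits of arbitrary feedback, and to deterministic orders with bounded coefficients (Theorems 5.1 and 5.2).

### 1.2 Main assumptions and notations

**Notation.** As in [1], we fix $\alpha\in[0,1]$ and write $\|x\|_{[1-\alpha]}^2=\sum_iL_i^{1-\alpha}x_i^2$ and $S_\alpha=\sum_iL_i^\alpha$. The Euclidean norm is $\|\cdot\|$. The minimizer is $x^*$, the optimal value is $f^*$, and $F_0=f(x_0)-f^*$.

**Assumption 1.1 (Smoothness).** For all $i,x,h$ we have $|\nabla_if(x+h\mathbf e_i)-\nabla_if(x)|\le L_i|h|$.

**Assumption 1.2 (Strong convexity).** For all $x,y$ we have
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac{\mu_{1-\alpha}}2\|y-x\|_{[1-\alpha]}^2 .$$

An *instance* is a pair $(f,x_0)$ such that $f$ satisfies both assumptions and $F_0>0$. We put $\kappa_i=L_i^\alpha/\mu_{1-\alpha}$.

In the *uniform case* all $L_i$ equal $L$. The common value $\kappa$ of the $\kappa_i$ is then the ratio of $L$ to the Euclidean strong convexity constant. In this case $S_\alpha/\mu_{1-\alpha}=d\kappa$ and $S_{\alpha/2}/\sqrt{\mu_{1-\alpha}}=d\sqrt\kappa$.

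**Definition 1.3 (Momentum method).** A momentum method draws $i_0,\dots,i_{N-1}$ independently from a distribution $(p_i)$, where $p_i=p_j$ whenever $L_i=L_j$. In iteration $k$ it performs a preset finite number of line searches along $\mathbf e_{i_k}$. Every query point, and the output $x_N$, has the form

$$x_0+\sum_s c_s\,\eta^{(s)}\mathbf e_{i(s)}.\tag{3}$$

The sum runs over the earlier line searches, the $s$-th of which returned $\eta^{(s)}$ along coordinate $i(s)$. Each point has its own real coefficients $c_s$. They may depend on $N$, $\alpha$, $\mu_{1-\alpha}$, $(L_i)$ and the sequence $L_{i_0},\dots,L_{i_{N-1}}$. They do not otherwise depend on the draws or on $f$.

There is no limit on memory or on the size of the coefficients. The class contains OrderRCD and OrderACDM. It also contains the line search versions of the methods in [5–8], heavy ball, over-relaxation, and restarts on a fixed schedule.

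### 1.3 Paper organization

Section 2 reviews related work, and Section 3 constructs the hard functions. Section 4 gives the lower bounds for momentum methods, and Section 5 extends them. Section 6 discusses their scope, and Section 7 concludes. The proofs are in the appendix.

## 2 Related Works

**Algorithms with Order Oracle.** Coordinate line search by comparisons was analyzed by Jamieson, Nowak and Recht [4]. Richtárik and Mahran [2] and Lobanov [3] recently obtained accelerated rates for $L$-smooth functions by comparing points along other directions. Acceleration with the Order Oracle is therefore possible, and our results do not conflict with theirs. Both papers list the rate of OrderACDM as a prior result. The lower bound in [3] covers all comparison methods and has order $d\sqrt\kappa$ for $\kappa\le d^2$.

**Coordinate descent methods.** Accelerated coordinate methods were developed in [5–8]. Exact block minimization can be combined with acceleration when gradients are also available [10]. Lee and Sidford [6] prove a lower bound for span methods. Arjevani and Shamir [9] treat oblivious methods with the oracle (2), allowing more general coefficients than we do, and we follow their reduction to polynomials. Both lower bounds use quadratics and scale as $\sqrt\kappa$. For the heavy ball method with exact gradients, Goujaud, Taylor and Dieuleveut [11] show that acceleration on quadratics does not extend to all smooth, strongly convex functions.

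**Non-symmetric iterations.** It is classical that complex eigenvalues slow down polynomial iterations [12]; see [14] for spectra in a sector. The closest argument to ours is that of Vasin and Gasnikov [13]. They derive lower bounds under relative gradient errors from a non-symmetric affine oracle, a conformal map and Carathéodory's theorem. Our use of these tools is a variant of theirs. In their model the adversary may perturb the oracle, whereas the oracle (2) is exact and the asymmetry must come from $f$ itself.

Best-response potentials for directed networks with weak interactions appear in [15]. Theorem 3.2 provides a potential that is also smooth and strongly convex, with explicit constants.

## 3 Non-Symmetric Line Search

### 3.1 Quadratic setting

Algorithm 2 of [1], as printed, already fails on a quadratic. Its second line search (line 9) runs along the coordinate of the momentum step in line 8, and so erases that step.

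**Example 3.1.** Let $f(x)=\frac12(x_1^2+x_2^2)-(1-\mu)x_1x_2$ with $0<\mu<1/16$, and start from $(1,1)$. Then $L_1=L_2=1$, $\mu_{1-\alpha}=\mu$ and $F_0=\mu$. A line search sets one entry to $1-\mu$ times the other.

Each of the iterates $x_{k+1},z_{k+1}$ of OrderACDM results from one line search applied to a convex combination of $x_k$ and $z_k$. By induction, all entries of $x_k$ and $z_k$ are at least $(1-\mu)^k$. Hence
$$f(x_N)-f^*\ge(1-\mu)^{2N}F_0>(1-\sqrt\mu/2)^NF_0 ,$$
contrary to [1, Theorem 4.1]. The proof in [1, Appendix E] breaks where the smoothness constant is replaced by the strong convexity constant in the denominator of a nonpositive term.

The authors of [1] recommend dropping the second line search in practice. On a quadratic whose Hessian has diagonal entries $L_i$, that variant coincides with ACDM and is accelerated. To refute it, and every other repair within Definition 1.3, we need a different kind of function.

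### 3.2 Piecewise quadratic setting

**Theorem 3.2.** *Let $0<a<1$. Let $P\in\mathbb R^{D\times D}$ be nonnegative, with zero diagonal and with all row and column sums at most $1-a$. Put $B=I-P$ and*

$$f_B(x)=\int_0^\infty\ \min_{\|\delta\|_\infty\le\tau}\|B(x-\delta)\|_1\,d\tau.\tag{4}$$

*Then $f_B$ is piecewise quadratic and strongly convex, and its gradient is Lipschitz. Its line searches are $\eta_i(x)=-(Bx)_i$ for all $x$ and $i$. If $B$ is symmetric, then $f_B(x)=\frac12\langle x,Bx\rangle$.*

We apply the theorem to $m$ tightly coupled pairs of coordinates, joined in a ring by weak one-way links. The weak links produce an eigenvalue $\nu$ whose argument can be close to $\pi/2$. The condition number nevertheless stays of order $1/|\nu|$, up to a power of $m$.

Call $\nu\in\mathbb C$ *admissible* if $0<|\nu|\le2/m$ and $|\arg\nu|\le\pi/2-2\pi/m$.

**Lemma 3.3 (Ring).** *Let $m\ge5$ be an integer and let $\nu$ be admissible. There are a function $f_\nu$ on $\mathbb R^{2m}$, homogeneous of degree two, a matrix $B_\nu$ with unit diagonal, and a point $\bar x\ne0$ such that:*

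1. *the best coordinate smoothness constants of $f_\nu$ all equal $1$, and $f_\nu$ is $|\nu|/m^8$-strongly convex;*
2. *the line searches of $f_\nu$ are $\eta_i(x)=-(B_\nu x)_i$;*
3. *$f_\nu(q(B_\nu)\bar x)\ge\frac12|q(\nu)|^2f_\nu(\bar x)$ for every real polynomial $q$.*

*For real $\nu$, the function $f_\nu$ is a $\nu$-strongly convex quadratic.*

Both statements are proved in Appendix B.

## 4 Lower Bounds for Momentum Methods

### 4.1 Strongly convex setting

We use an integer $m\ge10$ such that

$$10^3m^{10}\le\kappa_i\le e^m\qquad\text{for all }i.\tag{5}$$

In the uniform case with large $\kappa$, one can take $m=\lceil\ln\kappa\rceil$.

**Theorem 4.1 (strongly convex).** *Assume (5), and let each value among $L_1,\dots,L_d$ occur at least $2m$ times. For every $N$ and every momentum method there is an instance on which*

$$\mathbb E[f(x_N)]-f^*\ \ge\ \frac12\Big(1-900\,m^{10}\,\frac{\mu_{1-\alpha}}{S_\alpha}\Big)^NF_0 .$$

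With exact line searches, OrderRCD guarantees the error $(1-\mu_{1-\alpha}/S_\alpha)^NF_0$ [1, 5]. Momentum can therefore improve its iteration complexity by a factor of at most $\mathcal O(m^{10})$. There is no restriction on $N$ in terms of $d$.

On the same instances, ACDM with true partial derivatives has complexity $\mathcal O(S_{\alpha/2}\mu_{1-\alpha}^{-1/2}\log\frac1\varepsilon)$. Replacing derivatives by exact line searches thus nearly squares the dependence on the condition number. The proof is in Appendix C.1.

### 4.2 Convex setting

Let $R_{[1-\alpha]}=\sup\{\|x-x^*\|_{[1-\alpha]}:f(x)\le f(x_0)\}$.

**Corollary 4.2 (convex).** *In the uniform case, let $m\ge10$ be an integer with $N\ge d\ge2m$ and $1800\,m^{10}N/d\le e^m$. For every momentum method there are a convex $f$ satisfying Assumption 1.1 and a point $x_0$, with $0<R_{[1-\alpha]}<\infty$, such that*

$$\mathbb E[f(x_N)]-f^*\ \ge\ \frac{S_\alpha R_{[1-\alpha]}^2}{14400\,m^{10}N}.$$

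One can take $m=\mathcal O(\log(2N/d))$, provided $d\ge2m$. The bound then matches the noiseless rate of [1, Theorem 3.2] up to a logarithmic factor. The proof is in Appendix C.2.

### 4.3 Divergence

Methods that are tuned for acceleration lose even convergence.

**Theorem 4.3 (divergence).** *For every $c>0$ there is $\kappa_0$ with the following property. Consider the uniform case with $d\ge10$ and $\kappa\ge\kappa_0$. Suppose that, for all large $N$, a momentum method guarantees*

$$\mathbb E[f(x_N)]-f^*\le\exp\Big(-\frac{cN}{d\sqrt\kappa}\Big)F_0$$

*on all quadratic instances whose Hessian has diagonal entries $L$. Then for every sufficiently large $N$ there is an instance on which*

$$\mathbb E[f(x_N)]-f^*\ \ge\ \exp\Big(\frac{cN}{4d\sqrt\kappa}\Big)F_0 .$$

By [7], the expected error of ACDM is at most $4F_0/[(1+g)^N-(1-g)^N]^2$, where $g=1/(2d\sqrt\kappa)$. Hence OrderACDM with one line search satisfies the hypothesis with $c=1/2$. This also explains why the experiments in [1], which use quadratics, show acceleration for that variant. The proof is in Appendix C.3.

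## 5 Adaptive Tuning and Deterministic Orders

In this section we consider the uniform case and assume (5). The number $K$ of passes over the coordinates is a fixed positive integer, and $d$ is large.

One might hope to control the instability by monitoring the run and changing the coefficients. The next theorem shows that even choosing them with hindsight from a large list does not help.

**Theorem 5.1 (adaptive tuning).** *There is $c=c(\kappa,m,K)>0$ such that, for every $d\ge d_0(\kappa,m,K)$, a single instance has the following property. Fix any list of at most $e^{cd}$ momentum methods with $N=Kd$ iterations, and run them on the same random coordinates. With probability at least $1-e^{-cd}$, every output satisfies*

$$f(x_N)-f^*\ \ge\ \tfrac18\exp(-1800\,m^{10}K/\kappa)\,F_0 .$$

Suppose that an algorithm selects its coefficients as a function of at most $cd$ bits, which may depend arbitrarily on $f$ and on the run. For each value of the bits it is a momentum method, so the theorem applies. For example, the bits may be unrestricted Order Oracle calls that are used for restarts or for extrapolation between passes.

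The second extension removes random sampling. A *scheduled method* performs its line searches along a fixed sequence of coordinates. Its query points and its output have the form (3) with fixed coefficients. It may treat every coordinate differently, and cyclic methods are a special case.

**Theorem 5.2 (deterministic orders).** *Let $d\ge d_0(\kappa,m,K,\Gamma)$. For every scheduled method with at most $Kd$ line searches and with coefficients in $[-\Gamma,\Gamma]$, there is an instance on which its output $\hat x$ satisfies*

$$f(\hat x)-f^*\ \ge\ \tfrac14\exp(-1800\,m^{9}K/\kappa)\,F_0 .$$

Both theorems are proved in Appendix D.

## 6 Discussion

Our bounds concern methods that combine line search steps linearly, and they are not lower bounds for all algorithms that use (2). The line searches of our instances are linear, so an algorithm that adapts to each ring separately can learn $B_\nu$ and solve the problem. Whether a fully adaptive algorithm can reach the complexity $d\sqrt\kappa$, up to logarithms, from (2) alone is not settled here. Random reshuffling is not covered either.

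We have not optimized the power $m^{10}$, and (5) requires a very large $\kappa$. The thresholds $d_0$ in Section 5 are also very large. The theorems identify the dependence on $\kappa$ and do not predict performance at moderate sizes.

## 7 Conclusion

For coordinate methods with exact line search and preset momentum, the optimal dependence on the condition number is linear, up to logarithms, once the dimension is logarithmic in $\kappa$. Within this class, tuning for acceleration on quadratics makes the worst-case error grow when $\kappa$ is large. Both facts follow from the function (4), whose line searches follow a non-symmetric matrix.

---

# APPENDIX

## A Auxiliary Results

### A.1 Standard facts

**Subharmonic functions [16].** Let $U$ be a finite sum of squared moduli of functions that are holomorphic in a domain of the Riemann sphere and continuous on its closure. Then $U$ and $\log U$ are subharmonic. In the simply connected domains used below, their values at an interior point are at most their boundary averages with respect to harmonic measure.

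In particular, suppose that $U\le Q_1$ on a part of the boundary of harmonic measure $h$, and $U\le Q_2$ on the rest. Then $U\le Q_1^hQ_2^{1-h}$ at that point. This is the two-constants theorem.

**Bounded differences [17].** Let $Y$ be a function of $N$ independent variables, each of which can change $Y$ by at most $\Delta$. Then $\Pr(Y\le\mathbb EY-t)\le\exp(-2t^2/(N\Delta^2))$.

### A.2 A polynomial inequality

Let $m\ge5$ and $\kappa\ge8m^9$. For $|z|\ge1$ define, using the principal branch,

$$\gamma=1+\frac4m,\qquad\psi(z)=z\Big(1-\frac1z\Big)^\gamma,\qquad\nu(z)=\frac{m^8}\kappa-\frac{\psi(z)}{4m}.$$

The function $\psi$ increases from $0$ to $\infty$ on $[1,\infty)$. Hence $\nu$ has exactly one zero $z_0$ in $(1,\infty)$.

**Lemma A.1.**

1. *If $|z|=1$, then $\nu(z)$ is admissible and $|\nu(z)|\ge m^8/\kappa$.*
2. *We have $1-1/z_0\le(4m^9/\kappa)^{m/(m+4)}$. If $m\ge10$ and $10^3m^{10}\le\kappa\le e^m$, then $\ln z_0\le225\,m^9/\kappa$.*
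3. *There is a probability measure $\varpi$ on the unit circle such that, for all $n$ and all polynomials $q$ with $q(0)=1$ and $\deg q\le n$,*
$$\int|q(\nu(z))|^2\,d\varpi(z)\ \ge\ z_0^{-2n}.$$

*Proof.* (1) For $0\le\varphi\le2\pi$,
$$-\psi(e^{\mathrm i\varphi})=\big(2\sin\tfrac\varphi2\big)^\gamma\,e^{\mathrm i(\varphi-\pi)(1-\gamma/2)}.$$
This number has modulus at most $4$ and lies in the convex sector $|\arg|\le\pi(1-\gamma/2)=\pi/2-2\pi/m$. So $\nu(z)$ lies in the same sector. Its real part is at least $m^8/\kappa$, and its modulus is at most $1/(8m)+1/m$.

(2) The first bound follows from $(1-1/z_0)^\gamma\le\psi(z_0)=4m^9/\kappa$. Under the further conditions, $\kappa^{4/(m+4)}\le e^4$, so
$$1-1/z_0\le4e^4m^9/\kappa\le219\,m^9/\kappa\le0.022 .$$
Now apply $-\ln(1-t)\le t/(1-t)$.

(3) The function $z^{-n}q(\nu(z))$ is holomorphic for $|z|>1$, including at infinity, and continuous up to the circle. It equals $z_0^{-n}$ at $z_0$. Take $\varpi$ to be the harmonic measure at $z_0$. ∎

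## B Proofs for the Hard Functions

### B.1 Proof of Theorem 3.2

Write $\varphi(x,\tau)$ for the integrand in (4). It is convex in $x$ and vanishes for $\tau\ge\|x\|_\infty$. Hence $f_B$ is finite and convex. By scaling, it is homogeneous of degree two.

**Extensions.** Given values on a set $S$ of coordinates, their *$P$-extension* is the vector $u$ that has these values on $S$ and satisfies $u_i=(Pu)_i$ off $S$. It exists and is unique because $P$ is a contraction in $\ell_\infty$. Off $S$ we have $|u_i|\le(1-a)\max_S|u|$, and nonnegative values have a nonnegative extension. The same holds for $P^\top$.

For $s\in\{-1,0,1\}^D$, let $u_s$ and $\tilde u_s$ be the $P$-extension and the $P^\top$-extension of $s$ from its support. Put $g_s=B^\top\tilde u_s$. Then, with signs taken entrywise,

$$\|u_s\|_\infty\le1,\qquad\|\tilde u_s\|_\infty\le1,\qquad\operatorname{sign}(Bu_s)=\operatorname{sign}(g_s)=s.\tag{6}$$

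A *chain* is a sequence $s_0=0,s_1,\dots,s_D$ in which $s_k$ is obtained from $s_{k-1}$ by changing a zero entry $j_k$ to a sign $\sigma_k$. Write $J_k=\{j_1,\dots,j_k\}$. The *cone* of the chain consists of the points

$$x=\sum_{k=1}^Dc_ku_{s_k},\qquad c_k\ge0.\tag{7}$$

The vector $Bu_{s_k}$ has support $J_k$, so $u_{s_1},\dots,u_{s_D}$ form a basis.

**Step 1: the cones cover the space.** Given $x\ne0$, let $s=\operatorname{sign}(Bx)$. Subtract $cu_s$ from $x$, increasing $c$ until a further entry of $B(x-cu_s)$ becomes zero. By (6), the new sign vector is obtained from $s$ by zeroing at least one entry. Repeating this until zero is reached gives a representation (7).

Conversely, by (6), this procedure recovers the nonzero terms of any representation (7), in order of decreasing $k$. Hence
$$g(x)=\sum_kc_kg_{s_k}$$
is well defined. It is linear on each of finitely many closed cones, so it is continuous and Lipschitz. Also $\operatorname{sign}g(x)=\operatorname{sign}(Bx)$.

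**Step 2: $g$ is the gradient.** Fix $x$ as in (7). Let $s(\tau)$ equal $s_D$ for the first $c_D$ units of time, then $s_{D-1}$ for $c_{D-1}$ units, and so on. After that it stays at $s_0=0$. Put $\delta(\tau)=\int_0^\tau u_{s(t)}\,dt$, so that $\|\delta(\tau)\|_\infty\le\tau$.

Suppose that $s(\tau)=s_k$. Then $\delta(\tau)=\tau s_k$ on $J_k$, and $x-\delta(\tau)$ is a nonnegative combination of $u_{s_1},\dots,u_{s_k}$. By (6),
$$\varphi(x,\tau)\le\|B(x-\delta(\tau))\|_1=\langle\tilde u_{s_k},B(x-\delta(\tau))\rangle=\langle g_{s_k},x\rangle-\tau\|g_{s_k}\|_1 .$$
For any $y$ and any $\delta$ with $\|\delta\|_\infty\le\tau$,
$$\|B(y-\delta)\|_1\ge\langle\tilde u_{s_k},B(y-\delta)\rangle\ge\langle g_{s_k},y\rangle-\tau\|g_{s_k}\|_1 .$$
Thus $\varphi(y,\tau)\ge\varphi(x,\tau)+\langle g_{s(\tau)},y-x\rangle$. Integrating over $\tau$ shows that $g(x)$ is a subgradient of $f_B$ at $x$.

Since $g$ is continuous, $f_B$ is differentiable and $\nabla f_B=g$. The derivative $\nabla_if_B(x+\eta\mathbf e_i)$ has the sign of $(Bx)_i+\eta$, so $\eta_i(x)=-(Bx)_i$. If $B$ is symmetric, then $g_s=Bu_s$, and therefore $g(x)=Bx$.

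**Step 3: curvature.** Fix a chain, and let $g(x)=Hx$ on its cone. Consider the values on $J_k$ that equal $1$ at $j_k$ and $0$ on $J_{k-1}$. Let $w_k$ and $\tilde w_k$ be their $P$-extension and $P^\top$-extension. All entries of these vectors lie in $[0,1]$. By uniqueness of extensions,
$$u_{s_k}-u_{s_{k-1}}=\sigma_k\beta_kw_k,\qquad\tilde u_{s_k}-\tilde u_{s_{k-1}}=\sigma_k\tilde\beta_k\tilde w_k,$$
where
$$\beta_k=1-\sigma_k(u_{s_{k-1}})_{j_k},\qquad\tilde\beta_k=1-\sigma_k(\tilde u_{s_{k-1}})_{j_k}.$$
Both numbers lie in $[a,2]$. With $h_k=B^\top\tilde w_k$, we get $Hw_k=(\tilde\beta_k/\beta_k)h_k$.

The vector $h_k$ is supported on $J_k$. Its entry $\pi_k$ at $j_k$ lies in $[a,1]$, and its other entries are nonpositive. The sum of its entries is $\langle B\mathbf 1,\tilde w_k\rangle\ge0$. Hence $\|h_k\|_\infty=\pi_k$.

We have $\langle h_k,w_k\rangle=\pi_k$. For $l>k$ we have $\langle h_k,w_l\rangle=0$, because $w_l$ vanishes on $J_k$. For $l<k$ we have $\langle h_k,w_l\rangle=\langle\tilde w_k,Bw_l\rangle=0$, because $Bw_l$ is supported on $J_l$, where $\tilde w_k$ vanishes. The $w_k$ form a basis, and for $y=\sum_k\xi_kw_k$ we obtain

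$$\xi_k=\frac{\langle h_k,y\rangle}{\pi_k},\qquad\langle y,Hy\rangle=\sum_k\frac{\tilde\beta_k}{\beta_k}\,\pi_k\,\xi_k^2 .$$

Let $\Theta\le2/a$ be the largest of the ratios $\tilde\beta_k/\beta_k$ and $\beta_k/\tilde\beta_k$, over all chains and all $k$. For $y=\mathbf e_i$ we have $|\xi_k|\le1$. For every $y$ we have $\|y\|^2\le D(\sum_k|\xi_k|)^2\le D^2\sum_k\xi_k^2$. Therefore

$$H_{ii}\le D\Theta,\qquad\langle y,Hy\rangle\ge\frac a{\Theta D^2}\|y\|^2.\tag{8}$$

Every segment splits into finitely many pieces, each contained in one cone. So $f_B$ has coordinate constants at most $D\Theta$ and is $a/(\Theta D^2)$-strongly convex. ∎

### B.2 Proof of Lemma 3.3

Real polynomials have the same modulus at $\nu$ and $\bar\nu$. We may therefore assume that $\nu=\rho e^{\mathrm i\theta}$ with $\theta\ge0$.

**The matrix.** Put $\omega=e^{-2\pi\mathrm i/m}$ and $\theta_0=\pi/2-\pi/m$, so that $1-\omega=2\sin(\pi/m)e^{\mathrm i\theta_0}$. Then $\nu=a+b(1-\omega)$, where

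$$a=\rho\,\frac{\sin(\theta_0-\theta)}{\sin\theta_0}\in\Big[\frac{2\rho}m,\ \rho\Big],\qquad b=\frac{\rho\sin\theta}{2\sin(\pi/m)\sin\theta_0}\in\Big[0,\ \frac{\rho m}4\Big].$$

In particular, $a+b<1$ and $b/a\le m^2/8$. Index the coordinates by $(l,\pm)$ with $l\in\mathbb Z_m$, and define

$$(Px)_{(l,\pm)}=(1-a-b)\,x_{(l,\mp)}+b\,x_{(l+1,\mp)},\qquad B_\nu=I-P.\tag{9}$$

All row and column sums of $P$ equal $1-a$. Its transpose has the same form, with $l-1$ in place of $l+1$. We call $(l,+)$ and $(l,-)$ *partners*.

The cyclic shift of $l$ and the exchange of all partners commute with $B_\nu$. By (4), they preserve $f_{B_\nu}$. So all best coordinate constants of $f_{B_\nu}$ are equal, and we define $f_\nu$ by dividing $f_{B_\nu}$ by their common value. Property 2 follows from Theorem 3.2. For real $\nu$ we have $b=0$, and $B_\nu$ is symmetric with eigenvalues $\nu$ and $2-\nu$. This gives the last claim of the lemma.

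**Property 1.** We bound $\Theta$. Fix a sign vector $s$, a sign $\sigma$, and a coordinate $j$ with $s_j=0$. Let $j'$ be the partner of $j$. Put $r=\mathbf 1-\sigma u_s$ and $\tilde r=\mathbf 1-\sigma\tilde u_s$; we must compare $r_j$ with $\tilde r_j$.

All entries of $r$ and $\tilde r$ lie in $[0,2]$. Off the support of $s$,
$$r_i=a+(Pr)_i,\qquad\tilde r_i=a+(P^\top\tilde r)_i .$$

- If $s_{j'}\ne0$, then $r_{j'}=\tilde r_{j'}$. Hence $|r_j-\tilde r_j|\le2b$, while both numbers are at least $a$.
- If $s_{j'}=0$, then $t=\min(r_j,r_{j'})$ satisfies $t\ge a+(1-a-b)t$. Hence $r_j\in[a/(a+b),\,2]$, and the same holds for $\tilde r_j$.

Thus $\Theta\le2(1+b/a)\le m^2/2$. By (8) with $D=2m$, the function $f_{B_\nu}$ has coordinate constants at most $m^3$ and is $\rho/m^5$-strongly convex. Property 1 follows.

**Property 3.** The vector $v$ with entries $v_{(l,\pm)}=\omega^l$ satisfies $B_\nu v=\nu v$. Put $\bar x=\operatorname{Re}v$, so that $q(B_\nu)\bar x=\operatorname{Re}(q(\nu)v)$.

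The function $\zeta\mapsto f_\nu(\operatorname{Re}(\zeta v))$ is convex on $\mathbb C$ and invariant under multiplication by $\omega$. The polygon with vertices $\zeta\omega^l$ contains the real point $|\zeta|\cos(\pi/m)$. Therefore
$$f_\nu(\operatorname{Re}(\zeta v))\ge|\zeta|^2\cos^2(\pi/m)\,f_\nu(\bar x)\ge\tfrac12|\zeta|^2f_\nu(\bar x).\qquad∎$$

## C Proofs of the Lower Bounds for Momentum Methods

Let $G$ be a set of $2m$ coordinates with a common constant $L$, and put $\kappa=L^\alpha/\mu_{1-\alpha}$. Consider

$$f(x)=Lf_\nu(x_G)+\sum_{i\notin G}\frac{L_i}2x_i^2,\qquad(x_0)_G=\bar x,\qquad(x_0)_i=0\ \text{ for }i\notin G.\tag{10}$$

If $|\nu|\ge m^8/\kappa$, then the first term is strongly convex in $x_G$ with Euclidean constant $L/\kappa=\mu_{1-\alpha}L^{1-\alpha}$. Since all $\kappa_i\ge1$ in our theorems, (10) is then an instance.

Let $\mathcal H$ record which iterations draw a coordinate of $G$, together with all draws outside $G$. Let $n$ be the number of draws in $G$.

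**Lemma C.1.** *For each value of $\mathcal H$ there is a real polynomial $q$, independent of $\nu$, with $q(0)=1$ and $\deg q\le n$, such that for every admissible $\nu$*
$$\mathbb E\big[f_\nu((x_N)_G)\mid\mathcal H\big]\ \ge\ \tfrac12|q(\nu)|^2f_\nu(\bar x).$$

*Proof.* Given $\mathcal H$, all coefficients are fixed, and the draws in $G$ are independent and uniform. We restrict all vectors to $G$ and write $B=B_\nu$.

A line search at $y$ along $\mathbf e_i$ produces the step $-\mathbf e_i\mathbf e_i^\top By$. Since $B_{ii}=1$, adding $t\mathbf e_i$ to $y$ changes this step by $-t\mathbf e_i$. By induction within an iteration, each of its steps therefore has the form $-\mathbf e_i\mathbf e_i^\top By'$. Here $y'$ is a linear combination of $\bar x$ and the steps of earlier iterations, with coefficients that do not depend on $B$ or on the draws in $G$.

The current draw $i$ is independent of $y'$, so the mean of this step is $-\frac1{2m}B\,\mathbb E[y'\mid\mathcal H]$. By induction over the draws in $G$, every step made at the $r$-th such draw has mean $\tilde q(B)\bar x$, with $\tilde q(0)=0$ and $\deg\tilde q\le r$. By (3), $\mathbb E[(x_N)_G\mid\mathcal H]=q(B)\bar x$ with $q$ as stated. Jensen's inequality and Lemma 3.3 finish the proof. ∎

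### C.1 Proof of Theorem 4.1

Both $(p_i)$ and $(L_i^\alpha/S_\alpha)$ sum to one, so some coordinate has $p_i\le L_i^\alpha/S_\alpha$. Let $G$ consist of $2m$ coordinates with this value of $L_i$. Their common probability $p$ satisfies $p/\kappa\le\mu_{1-\alpha}/S_\alpha$. The number $n$ is binomial with parameters $N$ and $2mp$.

By Lemma A.1 and the inequality $1-z_0^{-2}\le2\ln z_0$,

$$\int\mathbb E|q(\nu(z))|^2\,d\varpi(z)\ \ge\ \mathbb E z_0^{-2n}=\big(1-2mp(1-z_0^{-2})\big)^N\ \ge\ \Big(1-900\,m^{10}\frac{\mu_{1-\alpha}}{S_\alpha}\Big)^N .$$

Choose $z$ on the unit circle where the integrand is at least its average. By Lemma A.1(1), formula (10) with $\nu=\nu(z)$ is an instance. Lemma C.1 gives the claim. ∎

### C.2 Proof of Corollary 4.2

Apply Theorem 4.1 with $\mu_{1-\alpha}=S_\alpha/(1800\,m^{10}N)$. Then $\kappa=1800\,m^{10}N/d$ satisfies (5). The expected error is at least $\frac12(1-\frac1{2N})^NF_0\ge F_0/4$. Strong convexity gives $F_0\ge\frac12\mu_{1-\alpha}R_{[1-\alpha]}^2$. ∎

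### C.3 Proof of Theorem 4.3

Take $m=5$ and any set $G$ of ten coordinates. Put
$$\Lambda=\frac{cN}{d\sqrt\kappa},\qquad U(z)=\mathbb E\,|z^{-n}q(\nu(z))|^2,\qquad Q=\max_{|z|=1}U(z).$$
The expectation is a finite sum. By Lemmas A.1 and C.1, some instance has expected error at least $QF_0/2$. We bound $Q$ from below.

**The value at $z_0$.** We have $\mathbb En=10N/d$, and Lemma A.1(2) gives $\ln z_0=\mathcal O(\kappa^{-5/9})$. Since $5/9>1/2$, for $\kappa\ge\kappa_0(c)$ Jensen's inequality yields
$$U(z_0)\ge z_0^{-20N/d}\ge e^{-\Lambda/12}.$$

**The values on a slit.** Define $z_1\in(1,z_0)$ by $\psi(z_1)=\psi(z_0)/2$. For $z\in[1,z_1]$, the number $\nu(z)$ is real, admissible, and at least $m^8/(2\kappa)\ge1/\kappa$. So (10) is a quadratic instance whose Hessian has diagonal entries $L$. The hypothesis and Lemma C.1 give $U\le2e^{-\Lambda}$ on $[1,z_1]$ for large $N$.

**The harmonic measure of the slit.** Consider the exterior of the unit disc with this slit removed. Put $\chi(z)=(z-1)/(z+1)$ and $\chi_j=\chi(z_j)$. The map $z\mapsto\sqrt{\chi(z)^2-\chi_1^2}$ sends the domain onto the right half-plane, and the slit onto $[-\mathrm i\chi_1,\mathrm i\chi_1]$. The harmonic measure of the slit at $z_0$ is therefore $h=\frac2\pi\arcsin(\chi_1/\chi_0)$.

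The ratio $\psi(z)/\chi(z)=(z+1)(1-1/z)^{\gamma-1}$ increases on $(1,\infty)$. Hence $\chi_1/\chi_0\ge1/2$, and $1/3\le h<1$.

For large $N$, the two-constants theorem now gives
$$Q^{1-h}\ge e^{-\Lambda/12}(e^\Lambda/2)^{1/3}=2^{-1/3}e^{\Lambda/4}\ge1 .$$
Since $1-h\le2/3$, we get $Q\ge2^{-1/2}e^{3\Lambda/8}$. This is at least $2e^{\Lambda/4}$ for large $N$. ∎

## D Proofs of the Extensions

### D.1 Proof of Theorem 5.1

**The instance.** Put $n_0=4mK$. For real polynomials of degree at most $n_0$, the expression $|q(\nu(z))|^2$ is a quadratic form in the coefficients of $q$, and it is continuous in $z$. By Carathéodory's theorem, its average under $\varpi$ is a finite convex combination of such forms.

Lemma A.1 thus gives points $\nu_1,\dots,\nu_J$ on the curve $\{\nu(z):|z|=1\}$ and positive weights $\lambda_j$, summing to one, such that

$$\sum_j\lambda_j|q(\nu_j)|^2\ge z_0^{-2n_0}\qquad\text{whenever }q(0)=1,\ \deg q\le n_0.\tag{11}$$

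These data do not depend on $d$.

Put $r=\lfloor d/(2mJ)\rfloor$. Let $f$ be the sum of $r$ copies of each $Lf_{\nu_j}$, on disjoint groups of coordinates, plus $Lx_i^2/2$ for each remaining coordinate. Start each copy of type $j$ at the positive multiple of $\bar x$ where its value is $\lambda_j/r$. Start the remaining coordinates at zero. Then $F_0=1$.

**One method.** For a group $G$ of type $j(G)$, let $X_G$ be the ratio of its final value to its initial value. Put
$$M=\frac{(2m)^{n_0}}{\min_j\lambda_j},\qquad Y=\sum_G\frac{\lambda_{j(G)}}r\min(X_G,M)\ \le\ f(x_N).$$

In the uniform case the coefficients do not depend on the draws. So $X_G$ depends only on the draws in $G$ and on their times, and Lemma C.1 applies to each group. The polynomial $q$ depends only on these times, and it has the same distribution for all groups.

The mean number of draws in a group is $2mK$. With probability at least $1/2$, it is at most $n_0$. Given such a set of times, $X_G$ is determined by one of at most $(2m)^{n_0}$ equally likely outcomes. If no outcome exceeds $M$, truncation changes nothing. Otherwise the truncated mean is at least $M(2m)^{-n_0}$. In both cases the conditional mean of $\min(X_G,M)$ is at least
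$$\min\big(\tfrac12|q(\nu_j)|^2,\ 1/\lambda_j\big),\qquad j=j(G).$$
Together with (11), this gives $\mathbb EY\ge\frac14z_0^{-2n_0}$.

Changing one draw affects at most two groups, so it changes $Y$ by at most $2M/r$. There are $Kd$ draws, and $r\ge d/(4mJ)$ for large $d$. The bounded differences inequality gives
$$\Pr\big(Y\le\tfrac18z_0^{-2n_0}\big)\le e^{-2cd}$$
for some $c=c(\kappa,m,K)>0$ that does not depend on the method.

**The list.** Take a union bound over the list. By Lemma A.1(2), $z_0^{-2n_0}\ge\exp(-1800\,m^{10}K/\kappa)$. ∎

### D.2 Proof of Theorem 5.2

Put $k=2K$. At least $d/2$ coordinates are searched at most $k$ times. By appending searches whose results are not used, we may assume that each of these coordinates is searched exactly $k$ times.

For two such coordinates $i$ and $j$, possibly equal, define a $k\times k$ matrix $C^{ij}$. Its entry $C^{ij}_{rs}$ is the coefficient of the $s$-th step along $\mathbf e_j$ in the query point of the $r$-th search along $\mathbf e_i$. The entry is zero if that step is not earlier. Let $o^i\in\mathbb R^k$ list the coefficients of the steps along $\mathbf e_i$ in the output.

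**Coordinates that are treated alike.** Round all coefficients toward zero to multiples of a number $\epsilon>0$. Color each pair $i<j$ by the order in which their searches interleave, together with the rounded data
$$(C^{ii},\,C^{ij},\,C^{ji},\,C^{jj},\,o^i,\,o^j).$$
The number of colors depends only on $k$, $\Gamma$ and $\epsilon$. For large $d$, Ramsey's theorem gives a set $G$ of $2m$ coordinates all of whose pairs have the same color. Label its first $m$ elements $(l,+)$ and its last $m$ elements $(l,-)$, and use the function (10).

**The rounded method.** By (9), a search along a coordinate of $G$ reads only that coordinate and the opposite half of $G$. Let $\eta_r^\pm\in\mathbb R^m$ collect the $r$-th steps of the two halves. Write $\bar x=(y,y)$, and define $A$ by $B_\nu(y',y')=(Ay',Ay')$ for all $y'\in\mathbb R^m$. The rounded data do not depend on $l$, so

$$\eta_r^+=-Ay-\sum_sC^{++}_{rs}\eta_s^++(I-A)\sum_sC^{+-}_{rs}\eta_s^- .$$

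The same identity holds with the two halves exchanged.

Induction along the common interleaving order shows that each $\eta_r^\pm$ equals $\tilde q(A)y$, with $\tilde q(0)=0$ and $\deg\tilde q\le2k$. The average of the two halves of the output is therefore $q(A)y$. Here $q$ is real and independent of $\nu$, with $q(0)=1$ and $\deg q\le4K$.

The function $f_\nu$ is convex and invariant under exchanging the halves. So its value at the output is at least
$$f_\nu(q(B_\nu)\bar x)\ge\tfrac12|q(\nu)|^2f_\nu(\bar x).$$
By Lemma A.1, some $\nu=\nu(z)$ with $|z|=1$ makes the relative error of the rounded method at least $\frac12z_0^{-8K}$.

**Removing the rounding.** The output on $G$ is a polynomial in the coefficients and in $a,b$. This polynomial comes from a finite list that is determined by $m$ and $k$, and its arguments are bounded by $\max(\Gamma,1)$. By (8), the gradients of the functions $f_\nu$ are Lipschitz uniformly in $\nu$ on our curve. Also $f_\nu(\bar x)\ge\|\bar x\|^2/(2\kappa)=m/(2\kappa)$.

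Hence we can choose $\epsilon=\epsilon(\kappa,m,K,\Gamma)$ in advance so that rounding changes the relative error by at most $\frac14z_0^{-8K}$. The original method then has relative error at least
$$\tfrac14z_0^{-8K}\ge\tfrac14\exp(-1800\,m^9K/\kappa).\qquad∎$$
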